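\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\core}{\operatorname{core}}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Thresholds for De-Anonymizing a Single Community in Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who compares an anonymized social network with a correlated public one may need to identify only the members of one community. Known thresholds for exact de-anonymization in the stochastic block model concern the entire network. In this paper, the sharp threshold for each individual community is determined, for both sparse and dense underlying graphs. Edges to another community are shown to count in full if that community belongs to a \emph{core}, defined by comparing information with entropy, and to be useless otherwise. The result replaces the sufficient conditions of Onaran, Garg and Erkip by tight ones, and it applies even when the rest of the network cannot be de-anonymized.
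\end{abstract}

\section{Introduction}

Deleting names from a social network does not always protect its users. An attacker who holds a second network on the same people can compare the two and restore the names, as was done with Twitter and Flickr data \cite{NS}. The attacker may care about only one group, such as the members of a political organization. What matters to that group is whether its own members can be identified, whatever happens to everyone else.

In the model of Pedarsani and Grossglauser \cite{PG}, two graphs are formed by keeping each edge of an underlying graph with probability $s$. Onaran, Garg and Erkip \cite{OGE} gave the underlying graph community structure. They considered two communities of sizes $n_1,n_2$, with edge probability $p$ inside them and $q\le p$ between them, where $p,q\to0$. Their main theorem states that the whole network can be de-anonymized if
\begin{equation}\label{oge}
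s\big(1-\sqrt{1-s^2}\big)(n_1p+2n_2q)\ge3\log n_1+\omega(1)
\end{equation}
and the same holds with the indices exchanged.

Much has been proved since. For sparse Erd\H{o}s--R\'enyi graphs the threshold is $nps^2=\log n$ \cite{CK16,CK17}. Wu, Xu and Yu \cite{WXY} settled the dense case. For $p$ bounded away from $1$, their thresholds are $ns^2\rho(p)=\log n$ for exact recovery and, when $p=n^{-o(1)}$, $ns^2I(p)=2\log n$ for recovery of almost all nodes. Here
\begin{equation*}
\rho(p)=p(1-\sqrt p)^2,\qquad I(p)=p\,\iota(p),\qquad \iota(p)=\log(1/p)-1+p .
\end{equation*}
For equal communities and logarithmic degrees, Cullina et al.\ \cite{CSKM} gave necessary and sufficient conditions that differ by a factor of two. R\'acz and Sridhar found the sharp threshold for two balanced communities \cite{RS21}, and a sufficient condition for general block models with edge probabilities polynomially below $n^{-1/2}$ \cite{RS23}. The algorithm of \cite{YSC} starts by matching one community, under conditions that are only sufficient. Recovery of a subset of the nodes has been related to dense subgraphs in sparse Erd\H{o}s--R\'enyi graphs \cite{DD} and in sparse inhomogeneous graphs \cite{Vas}.

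To our knowledge, the threshold for identifying all members of a given community has not been determined. Condition \eqref{oge} comes with one inequality per community, which suggests that each community is governed by its own inequality once the constants are corrected. There is a difficulty, however. An edge to another community is informative only if something is known about its other endpoint, and that community may be anonymous.

We resolve this as follows. We define a set of communities called the core, and show that community $a$ can be de-anonymized exactly at the threshold
\begin{equation}\label{informal}
s^2\sum_{b\in\core\cup\{a\}}n_b\,\rho(p_{ab})=\log n_a ,
\end{equation}
where $n_b$ are the community sizes and $p_{ab}$ the edge probabilities. This holds for any fixed number of communities of comparable size. It also holds for two communities of polynomially related sizes under a condition weaker than $q\le p$. A core community counts in full even if its own members cannot all be identified. A community outside the core does not count, even if it carries a constant fraction of the relevant edges. For sparse graphs the one-inequality-per-community guess turns out to be right, and for dense graphs it is wrong. As a by-product we obtain the tight form of \eqref{oge} for arbitrary $n_1,n_2$.

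The proofs borrow several ideas. Separate bounds on the scores of the true and false matchings, and the second moment over transpositions, come from \cite{WXY}. Truncated moments over edge orbits come from \cite{WXYtest}, the use of isolated nodes from \cite{CK16,CSKM}, and leave-one-out refinement from community detection \cite{GMZZ}. The main new steps are to show that edges leaving the core drop out of the posterior, and to recover one community exactly while errors persist in the others. As in \cite{OGE}, the attacker knows the community labels and has unlimited computing power.

\section{System Model}

The users are divided into communities $C_1,\dots,C_k$ of sizes $n_1,\dots,n_k$, and $n=\max_an_a$. We identify a set of communities with the set of its nodes. In the underlying graph $g$, a node of $C_a$ and a node of $C_b$ are joined with probability $p_{ab}=p_{ba}$, independently of other pairs. The public graph $g_1$ and the anonymized graph $g_2$ each keep every edge of $g$ independently with probability $s\in(0,1]$. The nodes of $g_2$ are then renamed by a permutation $\pi_0$, uniform among those that map each community to itself. All matchings below are permutations of this kind.

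For a pair of nodes $e$, let $A_e$ and $B_e$ indicate that $e$ is an edge of $g_1$ and of the renamed $g_2$. Set $A_{vv}=B_{vv}=0$. Given $\pi_0$, the vectors $(A_e,B_{\pi_0(e)})$ are independent. If $e$ joins $C_a$ and $C_b$, we say that it lies in \emph{block} $(a,b)$. Both coordinates then have mean $p_{ab}s$, and their product has mean
\[
\mu_{ab}=p_{ab}s^2 .
\]
An attack on community $a$ observes $A$ and $B$ and estimates the restriction of $\pi_0$ to $C_a$. Let $P_a$ be the smallest error probability of any such attack.

Throughout, $k$ and $\bar p<1$ are fixed, $0\le p_{ab}\le\bar p$, and $\min_an_a\to\infty$. All other parameters may vary, and we pass to subsequences freely. We write a.a.s.\ for ``with probability tending to one''. Put $I(0)=0$ and $\iota(0)=\infty$. On $[0,\bar p]$ we have
\begin{equation}\label{facts}
\rho(p)\asymp p,\qquad I(p)\asymp p\log(e/p),\qquad \iota(p)\ge2(1-\sqrt p)^2 .
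\end{equation}
The last bound, which gives $I\ge2\rho$, follows from $-\log x\ge(1-x)+(1-x)^2/2$ at $x=\sqrt p$.

\section{Maximum a Posteriori De-Anonymization}

In this section we describe the posterior distribution on part of the network, and find when the remaining part has no influence on it. Let $\ell(x,y)$ be the joint law of $(A_e,B_{\pi_0(e)})$ divided by the product of its marginals. It depends on the block of $e$, and $\ell\equiv1$ if $p_{ab}=0$. Split the communities into two sets $K$ and $N$. For a matching $\pi$ of $K$, put
\[
L_K(\pi)=\prod_{e\subseteq K}\ell(A_e,B_{\pi(e)}),\qquad
\Phi(\pi)=\operatorname*{avg}_{\sigma}\prod_{e\cap N\ne\emptyset}\ell(A_e,B_{(\pi,\sigma)(e)}),
\]
where the average is over matchings $\sigma$ of $N$. By Bayes' rule, the posterior of $\pi_0$ on $K$ is proportional to $L_K(\pi)\Phi(\pi)$. As shown in \cite{OGE}, for $s<1$,
\begin{equation}\label{map}
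L_K(\pi)\propto\exp\sum_{e\subseteq K}\omega_eA_eB_{\pi(e)},\qquad
\omega_{ab}=\log\frac{1-p_{ab}s(2-s)}{p_{ab}(1-s)^2}>0,
\end{equation}
where $\omega_e=\omega_{ab}$ on block $(a,b)$ and empty blocks are omitted. Indeed, $\log\ell(x,y)-\omega_{ab}xy$ is a function of $x$ plus a function of $y$, and the sums of these do not depend on $\pi$. The new factor is $\Phi$. Its behavior is decided by the following notion.

\begin{defn}
For a set $S$ of communities and any $s>0$, let
\[
J_s(S)=\frac{s^2}2\sum_{a,b\in S}n_an_bI(p_{ab}),\qquad h(S)=\sum_{a\in S}n_a\log n_a .
\]
The set $S$ is \emph{self-supporting} at $s$ if $J_s(S)-J_s(S\setminus T)\ge h(T)$ for every $T\subseteq S$.
\end{defn}

Informally, each part of a self-supporting set touches enough information inside the set to pay for the entropy of its own matching.

\begin{prop}\label{core}
There is a self-supporting set, denoted $\core(s)$, that contains all others. It is nondecreasing in $s$. For $S=\core(s)$ and every nonempty $T$ disjoint from $S$,
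\begin{equation}\label{closed}
J_s(S\cup T)-J_s(S)<h(T).
\end{equation}
\end{prop}
\begin{proof}
Let $S$ maximize $f=J_s-h$ and have the largest cardinality among the maximizers. Then $S$ is self-supporting and satisfies \eqref{closed}. Since $I\ge0$, the function $f$ is supermodular. So any self-supporting $S'$ satisfies $f(S\cup S')-f(S)\ge f(S')-f(S\cap S')\ge0$, which forces $S'\subseteq S$. Finally, a self-supporting set remains so when $s$ grows.
\end{proof}

\begin{theorem}\label{decouple}
Suppose that $ns^2=O(\log n)$, that $N$ is nonempty, and that $n_b\asymp n$ for all $b\in N$. Suppose also that, for a fixed $\epsilon>0$,
\begin{equation}\label{closedeps}
J_s(K\cup T)-J_s(K)\le(1-\epsilon)h(T)\qquad\text{for all }T\subseteq N .
\end{equation}
Condition on $\pi_0$ being the identity on $K$. Then the following hold.
\begin{enumerate}
\item[(i)] For some $c>0$, every attack matches $O(n^{1-c/2})$ nodes of $N$ correctly in expectation.
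\item[(ii)] $\Phi(\tau)/\Phi(\id)\to1$ in probability, uniformly over transpositions $\tau$ within a community of $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ be the law under which $A$ and $B$ are independent and have their usual marginals. In a block with edge probability $p$ we have $\ell(x,y)=1+r\phi(x)\phi(y)$. Here $\phi$ standardizes a Bernoulli$(ps)$ variable and $r=s(1-p)/(1-ps)\le s$. Let $e_1,\dots,e_j$ be distinct pairs in one block, with $e_{j+1}=e_1$. Expanding the product gives
\begin{equation}\label{orbit}
\ex_Q\prod_{i=1}^j\ell(A_{e_i},B_{e_i})\,\ell(A_{e_i},B_{e_{i+1}})=1+r^{2j}.
\end{equation}

\emph{Step 1: a posterior sample is far from the truth.} Draw $\sigma$ from the posterior of $\pi_0$ on $N$. We show that, for some $c>0$ and large $n$,
\begin{equation}\label{overlap}
\pr\{\sigma\text{ and }\pi_0\text{ agree on at least }n^{1-c}\text{ nodes of }N\}\le3e^{-n^{1-c}}.
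\end{equation}
By symmetry, take $\pi_0=\id$. For $F\subseteq N$, let $M_F$ be the product of $\ell(A_e,B_e)$ over the pairs $e\subseteq K\cup F$ that meet $F$.

Let $0<\theta\le1/2$. Since $\ex_Q\ell=1$,
\[
\ex\,\ell^\theta-1=\ex_Q\big[\ell^{1+\theta}-1-(1+\theta)(\ell-1)\big].
\]
At $(x,y)=(1,1)$ we have $\ell=1/p$, and the contribution is
\[
s^2\big[\theta I(p)+p\big(p^{-\theta}-1-\theta\log(1/p)\big)\big]\le s^2\big[\theta I(p)+O(\theta^2)\big],
\]
uniformly in $p$. At the other three points the integrand is at most $(\ell-1)^2$, and these contribute $O(s^3)$.

Put $t_b=|F\cap C_b|$ and $t=|F|$. The product $M_F$ has at most $knt$ factors, and they are independent. Hence $\log\ex M_F^\theta\le\theta\mc J+O(\theta^2+s)\,t\log n$, where
\[
\mc J=s^2\sum_{b\in N}\sum_{a\in K}t_bn_aI(p_{ab})+\frac{s^2}2\sum_{a,b\in N}t_at_bI(p_{ab}).
\]
The function $\mc J-(1-\epsilon)\sum_bt_b\log n_b$ is convex in each $t_b$ separately. By \eqref{closedeps} it is nonpositive at the corners $t_b\in\{0,n_b\}$, and so it is nonpositive everywhere. Fixing $\theta$ small enough, Markov's inequality gives
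\[
\pr\{M_F>n^{(1-\epsilon/2)t}\}\le n^{-\theta\epsilon t/4}.
\]
Let $c=\theta\epsilon/8$. For $t\ge n^{1-c}$ there are at most $(ekn^c)^t$ sets of size $t$. So the event $\mc T$ that $M_F\le n^{(1-\epsilon/2)|F|}$ whenever $|F|\ge n^{1-c}$ fails with probability at most $e^{-n^{1-c}}$.

Now let $\sigma$ be a matching of $N$ whose set of fixed nodes is $F$. Its term in $\Phi(\id)$ is $M_F$ times an independent product over the remaining orbits of $\sigma$ on pairs. At most $kn$ of these orbits have length one, since such an orbit is a pair swapped by $\sigma$. By \eqref{orbit}, the second product has mean at most $\exp(kns^2+k^2n^2s^4)=e^{O(\log^2n)}$. The fraction of matchings that fix every node of $F$ is at most $\prod_b(e/n_b)^{t_b}\le(C/n)^t$ for a constant $C$. Let $\Phi'$ be the part of $\Phi(\id)$ that comes from matchings with at least $n^{1-c}$ fixed nodes. Then
\[
\ex[\Phi'\,\mathbf 1_{\mc T}]\le e^{O(\log^2n)}\sum_{t\ge n^{1-c}}\big(Cek\,n^{c-\epsilon/2}\big)^t\le e^{-2n^{1-c}}.
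\]
On the other hand, $\Phi(\id)$ is the density with respect to $Q$ of the data on pairs meeting $N$. Its law does not depend on the value of $\pi_0$ on $N$. Thus $\pr\{\Phi(\id)\le x\}\le x$. The probability in \eqref{overlap} equals $\ex[\Phi'/\Phi(\id)]$, and taking $x=e^{-n^{1-c}}$ proves \eqref{overlap}.

\emph{Step 2: proof of (i).} Let $q(v,w)$ be the posterior probability that $\pi_0(v)=w$. The expected number of agreements between $\sigma$ and $\pi_0$ is $\ex\sum_{v,w}q(v,w)^2$, which is $O(n^{1-c})$ by \eqref{overlap}. For any estimate $\hat\pi$, the Cauchy--Schwarz inequality gives $\ex\sum_vq(v,\hat\pi(v))\le(kn\cdot O(n^{1-c}))^{1/2}$.

\emph{Step 3: proof of (ii).} Let $\tau$ swap $x$ and $y$. Let $\mc D$ be the data on the pairs that meet $N$ and avoid $x,y$, and let $\langle\cdot\rangle$ be the posterior average over $\sigma$ given $\mc D$. Then $\Phi(\tau)/\Phi(\id)=X'/X$, where
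\[
X=\Big\langle\prod_{v\in N}\ell(A_{xv},B_{x\sigma(v)})\,\ell(A_{yv},B_{y\sigma(v)})\Big\rangle
\]
and $X'$ is the same expression with rows $x$ and $y$ of $B$ exchanged.

Let $Q'$ be the law under which $\mc D$ has its true distribution, and the entries of $A$ and $B$ between $\{x,y\}$ and $N$ are drawn independently from $Q$. The true law has density $X$ with respect to $Q'$. Let $\sigma,\sigma'$ be independent posterior samples given $\mc D$, and let $\nu$ be the number of nodes on which they agree. By \eqref{orbit},
\[
\ex_{Q'}X^2\le\ex\exp(2s^2\nu+2kns^4).
\]
The pair $(\sigma,\sigma')$ has the same law as $(\sigma,\pi_0)$ on $N$. Step 1 remains valid after deleting $x$ and $y$, so the right side is at most $e^{o(1)}+n^{O(1)}e^{-n^{1-c}}=1+o(1)$.

Therefore $X\to1$ in $L^2(Q')$, and the true law is within total variation $o(1)$ of $Q'$. Under $Q'$ the variables $X$ and $X'$ have the same distribution. Both thus tend to $1$ in probability under the true law.
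\end{proof}

\begin{remark}
A node of $K$ may have order $\log n$ neighbors in $N$ that are present in both graphs. With the matching of $N$ known, these would change likelihood ratios by powers of $n$. Part (ii) shows that they change them by a factor $1+o(1)$ when that matching is hidden.
\end{remark}

\section{Probability of Error}

We now determine when $P_a$ tends to $0$ and when it tends to $1$.

\begin{defn}
For $s>0$, let
\[
R_a(s)=\frac{s^2}{\log n_a}\sum_{b\in\core(s)\cup\{a\}}n_b\,\rho(p_{ab}),\qquad s_a=\inf\{s>0:R_a(s)\ge1\}.
\]
\end{defn}

The function $R_a$ is nondecreasing, and $s_a$ may exceed $1$. Note that $R_a(s)\ge1$ implies $a\in\core(s)$. Otherwise $I\ge2\rho$ would contradict \eqref{closed} with $T=\{a\}$.

\begin{theorem}\label{main}
Assume one of the following:
\begin{enumerate}
\item[(A)] $n_b\asymp n$ for all $b$;
\item[(B)] $k=2$, $n_1\le n_2\le n_1^{O(1)}$ and $p_{12}=O(p_{22})$.
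\end{enumerate}
Then, for every community $a$ and every fixed $\epsilon\in(0,1)$,
\[
P_a\to0\quad\text{if }s\ge(1+\epsilon)s_a,\qquad\qquad P_a\to1\quad\text{if }s\le(1-\epsilon)s_a .
\]
\end{theorem}

The proof rests on three propositions, in whose proofs we take $\pi_0=\id$. The first says that edge coincidences behave like independent Poisson variables.

Call a product $Z=A_eB_f$ a \emph{link} if $e$ and $f$ lie in the same block $(a,b)$, and write $\mu_Z=\mu_{ab}$. The link is \emph{true} if $e=f$, and then $\ex Z=\mu_Z$. Otherwise it is \emph{false}, and $\ex Z=p_{ab}\mu_Z$. In the next proposition the sampling probability may depend on the block.

\begin{prop}\label{poisson}
Consider a family of distinct links in which each pair occurs in at most $\Delta$ links. Let $|t_Z|\le t$, and suppose that $\mu_*=\max_Z\mu_Z\to0$. Then
\[
\log\ex\exp\sum_Zt_ZZ=\sum_Z(e^{t_Z}-1)\ex Z+O\Big(\sqrt{\mu_*}\sum_Z\mu_Z\Big),
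\]
where the implied constant depends only on $\Delta$ and $t$.
\end{prop}
\begin{proof}
For a subfamily $\mc M$, let $\ex_{\mc M}$ denote expectation under the law reweighted by $\exp\sum_{Z\in\mc M}t_ZZ$. Consider an event that depends on at most four pairs. At most $4\Delta$ links involve these pairs, and the other links are independent of them. So reweighting raises the probability of the event by a factor of at most $e^{8\Delta t}$.

Fix $Z\notin\mc M$. Let $\mc N$ consist of the links in $\mc M$ that share a pair with $Z$, and put $G=\exp\sum_{Z'\in\mc N}t_{Z'}Z'$. Then $|G-1|=O(\sum_{Z'\in\mc N}Z')$, and $Z$ has its original law under $\ex_{\mc M\setminus\mc N}$.

For $Z'\in\mc N$, the product $ZZ'$ contains at least three distinct variables of one block. Either two of the three belong to the same pair, or all three are independent. In both cases $\ex ZZ'\le\mu_Z\,p_{ab}s\le\mu_Z^{3/2}$. Hence
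\[
\ex_{\mc M}Z=\frac{\ex_{\mc M\setminus\mc N}[ZG]}{\ex_{\mc M\setminus\mc N}G}=\ex Z+O(\mu_Z^{3/2}).
\]
Adding $Z$ to $\mc M$ multiplies the moment generating function by $1+(e^{t_Z}-1)\ex_{\mc M}Z$. Add the links one at a time and take logarithms.
\end{proof}

The second proposition constructs the attack. It allows for a set $U'$ of larger communities that have already been matched approximately. This set may be empty.

\begin{prop}\label{attack}
Let $U,U'$ be disjoint sets of communities and let $m\to\infty$. Suppose that $n_a/m\to\alpha_a\in(0,\infty)$ for $a\in U$, and that $n_b\ge m$ for $b\in U'$. Suppose that a matching $\sigma$ of $U'$, computed from the pairs inside $U'$, is a.a.s.\ wrong on only a fraction $o(1)$ of each community. For $a\in U$ and $b\in U\cup U'$, let
\[
n_b\mu_{ab}/\log m\to\lambda_{ab}\in[0,\infty],\qquad p_{ab}\to p^*_{ab},\qquad\kappa_{ab}=\lambda_{ab}\,\iota(p^*_{ab}),
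\]
with $0\cdot\infty=0$. Assume that
\begin{equation}\label{S}
\sum_{a\in T}\alpha_a\Big(\sum_{b\in(U\cup U')\setminus T}\kappa_{ab}+\frac12\sum_{b\in T}\kappa_{ab}-1\Big)>0\qquad\text{for all nonempty }T\subseteq U .
\end{equation}
Then an attack that uses only pairs inside $U\cup U'$ a.a.s.\ makes $o(m)$ errors on $U$. Moreover, $P_a\to0$ for every $a\in U$ such that
\begin{equation}\label{E}
\sum_{b\in U\cup U'}\lambda_{ab}\big(1-\sqrt{p^*_{ab}}\big)^2>1 .
\end{equation}
\end{prop}

By \eqref{facts}, condition \eqref{E} implies \eqref{S} when $U=\{a\}$.

\begin{proof}
We first make all the parameters finite. If $\lambda_{ab}=\infty$, the attacker deletes edges of that block at random in both graphs. This lowers its sampling probability, so that $\lambda_{ab}$ becomes a large constant. Next, put $\tilde p_{ab}=\max\{p^*_{ab},\eta\}$ for a small constant $\eta>0$. The inequalities \eqref{S} and \eqref{E} are strict, so these constants can be chosen to preserve them with the new $\lambda_{ab}$ and with $\tilde p_{ab}$ in place of $p^*_{ab}$. From now on $\kappa_{ab}=\lambda_{ab}\iota(\tilde p_{ab})$. All blocks meeting $U$ now have $\mu_{ab}\to0$, so Proposition~\ref{poisson} applies to them.

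Condition on a matching $\sigma$ with few errors. It is independent of the pairs that meet $U$. We consider only nodes of $U\cup U'$, and only matchings that equal $\sigma$ on $U'$. Let $\pi_1$ be the one that is correct on $U$. Define
\[
w_{ab}=\log(1/\tilde p_{ab}),\qquad H(\pi)=\sum_{e\cap U\ne\emptyset}w_eA_eB_{\pi(e)} .
\]
Below, $C$ denotes constants that do not depend on $\delta$ or $m$.

\emph{Step 1: almost all of $U$.} We show that for every $\delta>0$ there is $c>0$ such that, a.a.s.,
\begin{equation}\label{gap}
H(\pi)\le H(\pi_1)-cm\log m\quad\text{for all }\pi\text{ with at least }\delta m\text{ errors on }U .
\end{equation}
Let $D$ be the set of these errors, with $d_a=|D\cap C_a|$ and $d=|D|$. Write $H(\pi)-H(\pi_1)=X-Y$, where $X$ and $Y$ are the contributions of the pairs meeting $D$ to $H(\pi)$ and $H(\pi_1)$. Put $y_D=\sum_{e\cap D\ne\emptyset}\mu_ew_e$.

Discard from $Y$ the pairs that contain an error of $\sigma$. What remains is a sum of independent bounded terms, with mean $y_D-o(m\log m)$ and variance $O(m\log m)$. There are $e^{O(m)}$ sets $D$. By Bernstein's inequality, a.a.s.\ $Y\ge y_D-cm\log m$ for all of them.

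The links in $X$ are false, except for the $O(m)$ pairs swapped by $\pi$. Since $p_{ab}\le\tilde p_{ab}+o(1)$, Proposition~\ref{poisson} gives
\[
\log\ex e^X\le\sum_{e\cap D\ne\emptyset}\mu_e(1-\tilde p_e)+o(m\log m).
\]
Therefore
\[
\pr\{X\ge y_D-2cm\log m\}\le\exp\big(-(\mc K-2cm-o(m))\log m\big),
\]
where
\[
\mc K=\sum_{a\in U}\sum_{b\in U\cup U'}d_a\kappa_{ab}-\frac12\sum_{a,b\in U}\frac{d_ad_b}{n_b}\kappa_{ab}.
\]
The function $\mc K$ is concave in each $d_a$ separately. By \eqref{S}, there is $\epsilon'>0$ such that $\mc K\ge(1+\epsilon')d$ at the corners $d_a\in\{0,n_a\}$, and hence everywhere. At most $\exp(d\log m+O(m))$ matchings have $d$ errors. A union bound with $c=\epsilon'\delta/4$ proves \eqref{gap}. In particular, a maximizer $\hat\pi$ of $H$ has $o(m)$ errors on $U$.

\emph{Step 2: scores for community $a$.} The errors of $\hat\pi$ could be concentrated on the neighbors of one node, so we recompute $\hat\pi$ with nodes left out. For $x,x',y,y'\in C_a$, delete all edges at $x,x'$ in $g_1$ and at $y,y'$ in $g_2$. Let $\hat\pi^{xx',yy'}$ maximize $H$ for the resulting graphs, with ties broken by a fixed rule.

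The deletion lowers each $H(\pi)$ by $O(m)$. This is clear for pairs inside $U$. For pairs reaching $U'$, each of the $O(m^2)$ sums $\sum_{v\in U'}w_{xv}A_{xv}B_{y\sigma(v)}$ has logarithmic moment generating function $O(\log m)$ at $1$, so a.a.s.\ all are at most $m$. By \eqref{gap}, a.a.s.\ every $\hat\pi^{xx',yy'}$ has fewer than $\delta m$ errors on $U$.

Using the graphs without these deletions, define
\[
W(x,y;\pi)=\sum_vw_{xv}A_{xv}B_{y\pi(v)},\qquad
\widehat W(x,y)=\min_{x',y'\in C_a}W(x,y;\hat\pi^{xx',yy'}).
\]
Let $W^*(x,y)=W(x,y;\id)$, where $\id$ is the true matching on all of $U\cup U'$. Write the left side of \eqref{E}, with $\tilde p$ in place of $p^*$, as $1+4\zeta$. We claim that if $\delta$ is small, then a.a.s., for all $x\ne y$,
\begin{equation}\label{scores}
\widehat W(x,x)\ge W^*(x,x)-\zeta\log m,\qquad\widehat W(x,y)\le W^*(x,y)+\zeta\log m .
\end{equation}

For the first bound, any $\pi=\hat\pi^{xx',xy'}$ is independent of the pairs containing $x$, and
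\[
W^*(x,x)-W(x,x;\pi)\le C\sum_{v:\pi(v)\ne v}A_{xv}B_{xv}.
\]
For the second, choose $x'=y$ and $y'=x$ in the minimum. Then $\pi=\hat\pi^{xy,yx}$ is independent of the pairs containing $x$ or $y$, and
\[
W(x,y;\pi)-W^*(x,y)\le C\sum_{v:\pi(v)\ne v}A_{xv}B_{y\pi(v)}.
\]
In both cases, condition on a value of $\pi$ with fewer than $\delta m$ errors on $U$. The sum on the right consists of distinct links with $\sum\mu_Z\le C\delta\log m$. By Proposition~\ref{poisson}, for each fixed $t>0$ the right side exceeds $\zeta\log m$ with probability at most $m^{-t\zeta/C+Ce^t\delta}$. Taking $t$ large and then $\delta$ small makes this at most $m^{-4}$. There are $O(m^3)$ cases, so \eqref{scores} follows.

\emph{Step 3: all of community $a$.} The attack outputs the permutation $\tau$ of $C_a$ that maximizes $\sum_x\widehat W(x,\tau(x))$, among those that differ from $\hat\pi$ on at most $\delta m$ nodes. A.a.s.\ the identity is a candidate, and every candidate moves at most $2\delta m$ nodes.

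Let $\tau$ move a set $D$ of $d\le2\delta m$ nodes, and put
\[
\Sigma_\tau=\sum_{x\in D}\big[W^*(x,\tau(x))-W^*(x,x)\big].
\]
The terms with $v\notin D$ are distinct links. They are false in $W^*(x,\tau(x))$ and true in $W^*(x,x)$. The terms with $v\in D$ are different from these. After merging repeats, they have bounded coefficients and $\sum\mu_Z\le C\delta d\log m$. Each pair occurs in a bounded number of links. Proposition~\ref{poisson} gives
\begin{align*}
\frac{\log\ex e^{\Sigma_\tau/2}}{d\log m}
&\le\sum_b\lambda_{ab}\Big[\tilde p_{ab}\big(\tilde p_{ab}^{-1/2}-1\big)+\tilde p_{ab}^{1/2}-1\Big]+C\delta+o(1)\\
&=-1-4\zeta+C\delta+o(1).
\end{align*}
Take $\delta$ so small that $C\delta\le\zeta$. Then $\pr\{\Sigma_\tau\ge-3\zeta d\log m\}\le m^{-(1+\zeta)d}$ for large $m$. At most $n_a^d$ permutations move $d$ nodes, so a.a.s.\ $\Sigma_\tau<-3\zeta d\log m$ for all candidates $\tau\ne\id$. By \eqref{scores}, the identity is the unique maximizer.
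\end{proof}

The third proposition is the converse.

\begin{prop}\label{converse}
Let $a\in K$. Suppose that $\mu_{ab}\to0$ for all $b\in K$ and that, for a fixed $\epsilon\in(0,1)$,
\begin{equation}\label{low}
s^2\sum_{b\in K}n_b\,\rho(p_{ab})\le(1-\epsilon)\log n_a .
\end{equation}
If the complement $N$ of $K$ is empty or satisfies the hypotheses of Theorem~\ref{decouple}, then $P_a\to1$.
\end{prop}
\begin{proof}
Put $m=n_a$. Along a subsequence, $n_b\mu_{ab}/\log m\to\lambda_b<\infty$ and $p_{ab}\to p^*_b$ for $b\in K$. Call $b$ \emph{regular} if $\lambda_bp^*_b>0$, and put $\gamma_b=\lambda_b\sqrt{p^*_b}$. Fix $G\subseteq C_a$ of size $\lfloor m^{1-\epsilon/2}\rfloor$. For $x,y\in G$, let
\[
X_b(x,y)=\sum_{v\in C_b\setminus G}A_{xv}B_{yv}.
\]
Call a node $x$ \emph{weak} if $X_b(x,x)\le\gamma_b\log m$ for all $b\in K$. When $b$ is not regular, this means $X_b(x,x)=0$. Call an ordered pair $(x,y)$ of distinct nodes \emph{strong} if $X_b(x,y)\ge\gamma_b\log m$ for all regular $b$.

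Let $\psi(\gamma,\lambda)=\lambda-\gamma+\gamma\log(\gamma/\lambda)$, and put
\[
e_1=\sum_{b\text{ regular}}\psi(\gamma_b,\lambda_b)+\sum_{b\text{ not regular}}\lambda_b,\qquad
e_0=\sum_{b\text{ regular}}\psi(\gamma_b,\lambda_bp_b^*).
\]
Then $e_1+e_0=\sum_b\lambda_b(1-\sqrt{p_b^*})^2\le1-\epsilon$. We claim that, for any fixed $i$ distinct nodes and $j$ distinct ordered pairs,
\begin{equation}\label{ld}
\pr\{\text{the nodes are weak and the pairs are strong}\}=m^{-ie_1-je_0+o(1)}.
\end{equation}

Different $b$ contribute independent factors. If $b$ is not regular, its factor is $(1-\mu_{ab})^{i|C_b\setminus G|}=m^{-i\lambda_b+o(1)}$. If $b$ is regular, apply Proposition~\ref{poisson} to the $i+j$ counts. Their joint logarithmic moment generating function, divided by $\log m$, converges to
\[
\sum_{u\le i}\lambda_b(e^{t_u}-1)+\sum_{u>i}\lambda_bp_b^*(e^{t_u}-1).
\]
The G\"artner--Ellis theorem \cite[Thm.~2.3.6]{DZ} states that when such a limit is finite and differentiable everywhere, the normalized vector obeys a large deviation principle whose rate is the Legendre transform of the limit. Here that rate is the sum of the corresponding functions $\psi$. Since $0<\lambda_bp^*_b<\gamma_b<\lambda_b$, its infimum over our orthant, and over the interior of the orthant, equals its value at the corner. This proves \eqref{ld}.

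Call $\{x,y\}\subseteq G$ \emph{good} if $x,y$ are weak and $(x,y),(y,x)$ are strong. Let $Y$ be the number of good pairs. By \eqref{ld},
\[
\ex Y=|G|^2m^{-2e_1-2e_0+o(1)}\to\infty .
\]
Disjoint pairs are good independently. Pairs sharing one node contribute at most $|G|^3m^{-3e_1-4e_0+o(1)}=o((\ex Y)^2)$ to $\ex Y^2$. By Chebyshev's inequality, $Y\to\infty$ in probability.

Fix an integer $r$ and take the first $r$ good pairs. This choice is independent of the pairs inside $G$, and $|G|\mu_{aa}\to0$. So a.a.s.\ no chosen node $x$ has $A_{xv}B_{xv}=1$ for any $v\in G$. Let $\tau$ swap a chosen pair $\{x,y\}$. If $s<1$, then \eqref{map} gives
\[
\log\frac{L_K(\tau)}{L_K(\id)}\ge\sum_{b\in K}\omega_{ab}\big[X_b(x,y)+X_b(y,x)-X_b(x,x)-X_b(y,y)\big]\ge0 .
\]
If $s=1$, then no $b$ is regular. In that case $x$ and $y$ are isolated within $K$ in both graphs, and $L_K(\tau)=L_K(\id)$.

The $r$ transpositions depend only on pairs inside $K$, so they are independent of the pairs meeting $N$. By Theorem~\ref{decouple}(ii), a.a.s.\ each has $\Phi(\tau)\ge\Phi(\id)/2$. This is trivial if $N$ is empty. Now reveal $\pi_0$ on $K\setminus C_a$ to the attacker. A.a.s.\ the posterior probability of the true matching of $C_a$ is at most $2/r$.

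For any attack, the probability that it is correct and that its output has posterior probability at most $2/r$ is at most $2/r$. Hence $1-P_a\le2/r+o(1)$, and $r$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Along a subsequence, all the limits used below exist and the core is constant. We may also assume that either (A) holds, or (B) holds with $n_1=o(n_2)$. In the latter case \eqref{facts} gives
\begin{equation}\label{negl}
n_1\rho(p_{12})=o(n_2\rho(p_{22})),\qquad n_1I(p_{12})=o(n_2I(p_{22})),
\end{equation}
unless $p_{12}=p_{22}=0$, in which case all these terms vanish.

\emph{Achievability.} Let $s'=s/(1+\epsilon/2)>s_a$ and $S=\core(s')$. Then $a\in S$, and
\begin{equation}\label{up}
s^2\sum_{b\in S}n_b\rho(p_{ab})\ge(1+\epsilon)\log n_a,\qquad
J_s(S)-J_s(S\setminus T)\ge(1+\epsilon)h(T)\quad(T\subseteq S).
\end{equation}

Suppose that (A) holds, and take $m=n$ and $U'=\emptyset$ in Proposition~\ref{attack}.
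\begin{itemize}
\item If $ns^2=O(\log n)$, then $n_cs^2I(p_{bc})/\log n\to\kappa_{bc}$ for all $b,c$. This includes the case $p^*_{bc}=0$, where both sides vanish. So \eqref{up} gives \eqref{S} and \eqref{E} for $U=S$.
\item If $ns^2/\log n\to\infty$, then $\lambda_{bc}>0$ implies $\lambda_{bc}=\infty$ or $p^*_{bc}=0$, and so $\kappa_{bc}=\infty$. Let $U$ consist of all $b$ with $\lambda_{bc}>0$ for some $c$. Such a $c$ also lies in $U$, so \eqref{S} holds. The set $U$ contains $a$ and every $b$ with $\lambda_{ab}>0$, so \eqref{up} gives \eqref{E}.
\end{itemize}

Suppose instead that (B) holds with $n_1=o(n_2)$.
\begin{itemize}
\item If $a=2$, then \eqref{negl} and \eqref{up} give \eqref{E} for $U=\{2\}$ and $U'=\emptyset$.
\item If $a=1$, and either $2\notin S$ or $n_2\mu_{12}=o(\log n)$, then \eqref{up} gives \eqref{E} for $U=\{1\}$ and $U'=\emptyset$.
\item Otherwise $a=1$, $2\in S$ and $n_2\mu_{22}=\Omega(\log n)$. Taking $T=\{2\}$ in \eqref{up} and using \eqref{negl} gives $s^2n_2I(p_{22})/2\ge(1+\epsilon/2)\log n_2$. Since $\lambda_{22}>0$, condition \eqref{S} holds for $U=\{2\}$ and $U'=\emptyset$. Thus $C_2$ can be matched up to $o(n_2)$ errors from its internal pairs. Apply the proposition again with $U=\{1\}$, $U'=\{2\}$ and $m=n_1$, where \eqref{up} gives \eqref{E}.
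\end{itemize}

\emph{Converse.} Let $s'=s/(1-\epsilon/2)<s_a$ and $S=\core(s')$. By \eqref{closed} and the definition of $s_a$,
\begin{equation}\label{down}
s^2\sum_{b\in S\cup\{a\}}n_b\rho(p_{ab})\le(1-\tfrac\epsilon2)\log n_a,\qquad
J_s(S\cup T)-J_s(S)\le(1-\tfrac\epsilon2)h(T)\quad(T\cap S=\emptyset).
\end{equation}
In each use of Proposition~\ref{converse} below, the hypothesis $\mu_{ab}\to0$ follows from \eqref{low}. This is immediate when $n_b=\Omega(n_a)$. In the remaining case $a=2$, $b=1$, it follows from $p_{12}=O(p_{22})$.

Suppose that (A) holds.
\begin{itemize}
\item If $ns^2=O(\log n)$, take $K=S$. When $a\notin S$, Theorem~\ref{decouple}(i) gives $P_a\to1$. When $a\in S$, Proposition~\ref{converse} does.
\item If $ns^2/\log n\to\infty$, let $b\notin S$ and take $T=\{a,b\}\setminus S$ in \eqref{down}. This gives $ns^2I(p_{ab})=O(\log n)$. Hence $p_{ab}\to0$, and $ns^2p_{ab}=o(\log n)$ by \eqref{facts}. So \eqref{low} holds with $K$ the set of all communities and $\epsilon/3$ in place of $\epsilon$.
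\end{itemize}

Suppose instead that (B) holds with $n_1=o(n_2)$.
\begin{itemize}
\item If $a=2$, then \eqref{negl} and \eqref{down} give \eqref{low} for $K=\{1,2\}$, again with $\epsilon/3$. The same conclusion holds if $a=1$ and either $2\in S$ or $n_2\mu_{12}=o(\log n)$.
\item Otherwise $a=1$, $2\notin S$ and $n_2\mu_{22}=\Omega(\log n)$. Taking $T=\{2\}$ in \eqref{down} gives $s^2n_2I(p_{22})/2\le(1-\epsilon/2)\log n_2$. So $\iota(p_{22})$ is bounded, $p_{22}$ is bounded below, and $ns^2=O(\log n)$. By \eqref{negl}, condition \eqref{closedeps} holds for $K=\{1\}$ and $N=\{2\}$ with $\epsilon/3$. Proposition~\ref{converse} applies with this $K$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{sparse}
Under (A) or (B), if $\max_{b,c}p_{bc}\to0$ and $\sum_bn_bp_{ab}>0$, then
\[
s_a^2=(1+o(1))\frac{\log n_a}{\sum_bn_bp_{ab}} .
\]
\end{corollary}
\begin{proof}
The lower bound follows from $\rho(p)\le p$. For the upper bound, let $s^2$ be $1+\epsilon$ times the stated ratio. Since $\rho(p)\sim p$, it suffices to show that every $b\ne a$ with $n_b\mu_{ab}=\Omega(\log n)$ lies in $\core(s)$. Recall that $\iota(p)\to\infty$ as $p\to0$. Under (A), the set $\{a,b\}$ is therefore self-supporting for large $n$. Under (B) with $n_1=o(n_2)$, \eqref{negl} forces $b=2$. Then $n_2\mu_{22}=\Omega(\log n)$, so $\{2\}$ is self-supporting.
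\end{proof}

\begin{corollary}\label{aon}
Assume (A) and $ns^2=O(\log n)$, and fix $\epsilon>0$. If $a\in\core(s/(1+\epsilon))$, then some attack a.a.s.\ identifies all but $o(n)$ members of $C_a$. If $a\notin\core((1+\epsilon)s)$, then every attack identifies only $o(n)$ of them in expectation.
\end{corollary}
\begin{proof}
For the first statement, \eqref{S} holds with $U=\core(s/(1+\epsilon))$, as in the proof of Theorem~\ref{main}. For the second, apply Theorem~\ref{decouple}(i) with $K=\core((1+\epsilon)s)$.
\end{proof}

\begin{corollary}\label{whole}
Assume (A), or assume $k=2$, $n_1\le n_2$ and $p_{12}=O(p_{22})$ with no further restriction on the sizes. Let
\[
R=\min_a\frac{s^2\sum_bn_b\rho(p_{ab})}{\log n_a}.
\]
If $\liminf R>1$, then all of $\pi_0$ can be recovered a.a.s. If $\limsup R<1$, then every attack on the whole network fails a.a.s.
\end{corollary}
\begin{proof}
The converse is Proposition~\ref{converse} with $N=\emptyset$. Suppose $\liminf R>1$. Under (A), the inequality $I\ge2\rho$ shows that the set of all communities is self-supporting at $s/(1+\epsilon)$ for small $\epsilon$. So Theorem~\ref{main} applies to each community. If $n_1=o(n_2)$, apply Proposition~\ref{attack} first with $U=\{2\}$, using \eqref{negl}, and then with $U=\{1\}$ and $U'=\{2\}$.
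\end{proof}

\begin{remark}
Corollary~\ref{whole} contains the main theorem of \cite{OGE}. Since $1-\sqrt{1-s^2}\le s^2$, condition \eqref{oge} and its counterpart force $R\ge(3-o(1))/(2s)$, whereas any limit above $1$ suffices. Corollary~\ref{sparse} goes further: in that setting, with polynomially related sizes, each corrected inequality decides the fate of its own community.
\end{remark}

\begin{remark}
In dense graphs the core cannot be left out of \eqref{informal}. Let $p_{11}=p_{22}=p$ and $p_{12}=q$ be constants in $(0,1)$, and let $n_1=n_2^\alpha$ with $0<\alpha<1$. Then
\[
s_1^2\sim\max\Big\{\frac{\alpha}{\rho(q)},\frac2{I(p)}\Big\}\frac{\log n_2}{n_2},\qquad s_2^2\sim\frac1{\rho(p)}\,\frac{\log n_2}{n_2}.
\]
For $p=q=1/4$ and $\alpha=1/2$, the two constants are about $12.6$ and $16$. Counting all edges of $C_1$ would predict $8$ for the first.

The same effect occurs for equal sizes. Take $p_{11}=1/4$, $p_{12}=1/40$ and $p_{22}=0$. In units of $(\log n)/n$, we get $s_1^2\approx14.7$ and $s_2^2\approx56.4$, while counting all edges would predict $s_1^2\approx12.5$. In both examples $C_1$ becomes fully exposed at the moment when $C_2$ enters the core, before $C_2$ itself can be fully de-anonymized.
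\end{remark}

\begin{remark}
The condition $p_{12}=O(p_{22})$ in (B) cannot simply be dropped. Let $n_2=n$, $n_1=n^{1/10}$, $p_{12}=n^{-1/2}$ and $p_{11}=p_{22}=0$. Then $s_1\to\infty$. Yet at $s=1$, two nodes of $C_1$ have equal degrees with probability $O(n^{-1/4})$, so a.a.s.\ the degrees identify all of $C_1$.
\end{remark}

\section{Conclusion}

We have found the sharp threshold for exactly de-anonymizing one community of a correlated stochastic block model. It is determined by the edges inside that community and the edges to the core, and it can lie well below the threshold for the whole network. The result does not cover the window $s/s_a\to1$, edge probabilities tending to $1$, or three or more communities whose sizes have different orders. The attack we analyzed takes exponential time, and whether an efficient attack can reach the same threshold remains open.

\end{document}
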